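# Counting Pursuit and the Number of Linear Measurements Needed for Sparsity Order Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear measurements are needed to estimate the number $K$ of nonzero entries of $x\in\mathbb R^N$, given a bound $K\le\bar K$. The sensing matrix may have any distribution, and guarantees are required for each fixed $x$.

With noiseless measurements and $N\ge2\bar K\ge4$, finding $K$ exactly with error probability at most $1/9$ takes exactly $\bar K$ measurements, even adaptively. One more suffices to recover $x$.

For relative root-mean-square error $\epsilon$, as $\epsilon\to0$, $\bar K\to\infty$ and $\bar K/N\to0$, the optimal number of noiseless nonadaptive measurements is $(1+o(1))\ln(1+2\epsilon^2\bar K)/(2\epsilon^2)$. A greedy algorithm attains it in exact arithmetic. If the dynamic range is at most a known finite $R\ge\exp(\bar K^6)$, the optimum is $(1+o(1))\bar K/(1+\epsilon^2\bar K)$, with or without adaptivity.

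Under Gaussian noise, we determine the nonadaptive optimum up to a constant factor, for large $\bar K$ and $\bar K^{-1/3}\le\epsilon\le1/20$, when the permitted matrix entries and dynamic range are at least $\bar K^8$.

## I. Introduction

Compressed sensing seeks a vector $x\in\mathbb R^N$ with few nonzero entries from $M\ll N$ measurements $y=\Phi x$. A standard formulation is
$$\min_{\|z\|_0\le K}\|y-\Phi z\|_2^2 .\tag{1}$$
Greedy solvers such as hard thresholding pursuit (HTP) [2] take the sparsity order $K=\|x\|_0$ as an input, and the choice of $M$ also depends on it. Often only a loose bound $\bar K$ is available, which leads to the problem of sparsity order estimation (SOE).

Graded HTP [3] dispenses with $K$. The multiple choice HTP (MCHTP) of Mukhopadhyay and Mishra [1] estimates $K$ and $x$ together, under a restricted isometry condition that tightens with the dynamic range of $x$. Both use enough measurements to recover the whole signal. This leaves a basic question: how many measurements does the sparsity order alone require?

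Several upper bounds are available. Wang, Tian and Feng [4] quantified a gap between SOE and recovery by fitting simulation data, and structured or sparse matrices for SOE were designed in [5], [6]. Stable random projections give relative error $\epsilon$ from $O(\epsilon^{-2})$ measurements when the dynamic range is known [7], [8]. Subsampling at all scales uses $O(\epsilon^{-2}\log N)$ measurements [9].

Lower bounds are scarcer. Those of [7], [10] concern deterministic matrices. Streaming bounds such as [9], [11] count bits, whereas one real measurement can carry arbitrarily many bits. For the related problem of testing whether a function is $k$-linear, an $\Omega(k)$ bound over the reals is given in [12], and $k-o(k)$ over $\mathbb F_2$ in [13]. To our knowledge, neither the exact threshold nor the optimal trade-off between accuracy and measurements has been determined for general random real matrices.

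Our contributions are the following.

1. **Approximate SOE.** We find the optimal number of noiseless measurements, with its leading constant, as $\epsilon\to0$, $\bar K\to\infty$ and $\bar K/N\to0$. This covers nonadaptive schemes with unrestricted amplitudes, and all schemes with a known, very large bound on the dynamic range (Theorem IV.1).
2. **Exact SOE.** For $N\ge2\bar K\ge4$ and error probability $1/9$, the noiseless threshold is exactly $\bar K$. For nonadaptive schemes, the lower bound already holds for signals with i.i.d. Gaussian nonzero entries (Theorem IV.2).
3. **Noisy SOE.** In the parameter range of Theorem IV.3, we determine up to constants how the nonadaptive optimum depends on accuracy, dynamic range and signal-to-noise ratio.

The upper bounds build on distinct counting. Our main estimator is the martingale estimator of Cohen [14] and Ting [15], studied further in [16]. An expression of the form $\ln(1+2\epsilon^2\bar K)/(2\epsilon^2)$ arises for Morris's counter [17] and the self-learning bitmap [18], both of which read their input sequentially. We also use the order statistic estimator of [19], the registers of [20], and the idea that unequal powers help sequential detection [21]. What is new is that a linear map attains the sequential rate, together with the converse bounds for all linear schemes.

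## II. Notation

We write $[N]=\{1,\dots,N\}$, and $\phi_j$ for the columns of $\Phi$. The dynamic range of $x$ is the ratio of its largest to its smallest nonzero magnitude. The class $\mathcal X_R$ consists of $0$ and the vectors with $K\le\bar K$ and dynamic range at most $R\in[1,\infty]$.

A *scheme* draws a random seed, observes $y_m=\langle a_m,x\rangle$ for $m\le M$, and outputs $\hat K$. It is *nonadaptive* if the rows $a_m$ depend only on the seed. In an *adaptive* scheme, $a_m$ may also depend on $y_1,\dots,y_{m-1}$. All maps are measurable and defined on all inputs, and we may assume $\hat K\in[0,\bar K]$. A scheme has *accuracy $\epsilon$* on $\mathcal X_R$ if
$$\mathbb E(\hat K-K)^2\le\epsilon^2K^2\quad\text{for every }x\in\mathcal X_R.\tag{2}$$
We put
$$M_\infty=\frac{\ln(1+2\epsilon^2\bar K)}{2\epsilon^2},\qquad M_{\rm fin}=\frac{\bar K}{1+\epsilon^2\bar K}.\tag{3}$$

Two standard identities are used. The Mecke formula [23] states that, for a Poisson process $\omega$ of finite intensity $\mu$ and any $F\ge0$,
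$$\mathbb E\sum_{Z\subseteq\omega,\,|Z|=r}F(Z,\omega\setminus Z)=\frac1{r!}\int\mathbb EF(Z,\omega)\,\mu^{\otimes r}(dZ).\tag{4}$$
Let $f_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. If $\Sigma-aa^\top$ and $\Sigma-bb^\top$ are positive definite, Gaussian integration gives
$$\int\frac{f_{\Sigma-aa^\top}\,f_{\Sigma-bb^\top}}{f_\Sigma}=\bigl(1-(a^\top\Sigma^{-1}b)^2\bigr)^{-1/2}.\tag{5}$$

## III. Proposed Algorithm

The sensing matrix has $B$ blocks. Block $b$ has a probability $p_b$, a capacity $m_b$, and $m_b+1$ rows. Each index $j$ independently receives a label $b(j)$, equal to $b$ with probability $p_b$. It also receives a gain $d_j>0$, and the gains are independent of the labels. Let $g_{b,j}$ be the unit vector proportional to $(1,j,\dots,j^{m_b})^\top$. Block $b$ measures
$$y^{(b)}=\sum_{j:\,b(j)=b}d_jx_j\,g_{b,j}.\tag{6}$$
Within a block, $P^\perp_\Lambda$ is the projection onto the orthogonal complement of $\{g_{b,j}:j\in\Lambda\}$.

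**Algorithm 1: Counting Pursuit (CP)**

1. Set $\hat K=0$ and $\Lambda_b=\emptyset$ for all $b$. Declare every block open.
2. While block $B$ is open and some open block has a nonzero residual $P^\perp_{\Lambda_b}y^{(b)}$:
   - Choose the open block $b$ with the largest residual norm.
   - Add to $\Lambda_b$ the new index with label $b$ that minimizes the resulting residual norm.
   - Add $1/Q$ to $\hat K$, where $Q$ is the total probability of the open blocks.
   - Close block $b$ if $|\Lambda_b|=m_b$.
3. Return $\min\{\hat K,\bar K\}$.

The selection step is that of orthogonal least squares [22]. There are at most $M$ iterations, each with polynomially many arithmetic operations. The gains spread the magnitudes $|d_jx_j|$ so widely that CP meets them in decreasing order, skipping those in closed blocks. An entry is met with probability $Q$, which the weight $1/Q$ compensates for.

## IV. Analysis of the Number of Measurements

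We first bound the error of CP. For the converse, we show that on suitable signals any linear measurement behaves like the disclosure of a single nonzero entry. The undisclosed entries remain a Poisson process, and an information inequality then gives the optimal constants. Exact SOE and noisy measurements are treated last.

**Proposition IV.1.**

(a) Fix $c>0$ and $\eta\in(0,1/2]$. For all sufficiently small $\epsilon$ and all $\bar K\ge c/\epsilon^2$, the parameters of CP can be chosen to give accuracy $\epsilon$ on $\mathcal X_\infty$ with $M\le(1+\eta)^4M_\infty$.

(b) For every finite $R$ and every $\epsilon>0$, a nonadaptive scheme has accuracy $\epsilon$ on $\mathcal X_R$ with $M\le M_{\rm fin}+4$.

*Proof.* In (a), the capacities are chosen so that $1/Q$ is about $1+2\epsilon^2k$ after $k$ entries. In (b), one block suffices, because the gains can impose a known order. The details are in Appendix A. ∎

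A *configuration* $\omega$ is a finite set of points $(j,t)\in[N]\times[0,1]$, with *location* $j$ and *time* $t$. For $L>0$, it defines the signal
$$x(\omega)=\sum_{(j,t)\in\omega}e^{-Lt}\,\mathbf e_j,\tag{7}$$
where $\mathbf e_j$ is the $j$th coordinate vector.

**Definition IV.1.** Fix the seed of a scheme. Its *ideal run* on $\omega$ proceeds as follows. At step $m$ the scheme names a row $a_m$. Form
$$\tilde a_m=a_m-\sum_lc_l\tilde a_l,$$
where $l$ ranges over the earlier steps that have a pivot, and the $c_l$ make $\tilde a_m$ vanish at the locations of those pivots. These coefficients solve a nonsingular triangular system.

Among the terms $\tilde a_{m,j}e^{-Lt}$, $(j,t)\in\omega$, let $\tilde y_m$ be the one of largest modulus. Its point is the *pivot* of step $m$. If all terms vanish, then $\tilde y_m=0$ and there is no pivot. The scheme receives the answer $\tilde y_m+\sum_lc_l\tilde y_l$.

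Ties between nonzero terms have probability zero in all uses below. Deleting points that are not pivots does not change the ideal run.

**Proposition IV.2.** Let $\omega$ have $n\ge1$ points with fixed locations and independent times of density $\psi$ on $[0,1]$. Suppose that $\psi\le C_\psi$, that $\ln\psi$ is $C_\psi$-Lipschitz, and that $L\ge4n$. For any adaptive scheme and any seed, the total variation distance between the true measurements of $x(\omega)$ and the ideal answers is at most
$$\zeta_n=C\,C_\psi M^2n^2\,\frac{\ln L}{L},\tag{8}$$
where $C$ is an absolute constant.

*Proof.* With high probability each pivot dominates its step, and the other terms can be absorbed into a small change of its time. Appendix B makes this change of variables one step at a time. ∎

**Definition IV.2.** A *revealing rule* assigns to each $\omega$ a subset $\mathsf Z(\omega)$ of at most $M$ points, and to each possible value $Z$ a region $\mathcal D(Z)\subseteq[N]\times[0,1]$, so that, apart from ties,
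$$\mathsf Z(\omega)=Z\iff\mathsf Z(Z)=Z,\quad Z\subseteq\omega,\quad(\omega\setminus Z)\cap\mathcal D(Z)=\emptyset.\tag{9}$$
The rule may depend on the seed.

We use two such rules. In both, (9) follows by induction over the steps or points.

- The *pivot rule* reveals the pivots of the ideal run. Its region consists of the $(j,t)$ with $|\tilde a_{m,j}|e^{-Lt}>|\tilde y_m|$ for some $m$.
- For a fixed matrix $\Phi$, the *rank rule* reveals each point whose column is outside the span of the columns of all earlier points. Its region consists of the $(j,t)$ with $\phi_j$ outside the span of the columns revealed before time $t$.

The next lemma is a form of the van Trees inequality [24].

**Lemma IV.1.** Let $\tau,\eta>0$ and $h:[0,1]\to[0,1]$. Draw $\theta$ with density $\nu(\theta)=(2/\eta)\sin^2(\pi\theta/\eta)$ on $[0,\eta]$. Given $\theta$, let $\omega$ be Poisson with intensity $\mu_\theta(\{j\}\times dt)=\tau e^{\theta h(t)}dt/N$, and let $n=|\omega|$. For any revealing rule, and any bounded function $\hat n$ of the seed and $Z=\mathsf Z(\omega)$,
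$$\mathbb E(\hat n-n)^2\ge\mathbb E\mu_\theta(\mathcal D^c)+\frac{\bigl(\mathbb E\int_{\mathcal D^c}h\,d\mu_\theta\bigr)^2}{\mathbb E\int_{\mathcal D}h^2\,d\mu_\theta+C_\eta},\tag{10}$$
where $\mathcal D=\mathcal D(Z)$ and $C_\eta=4\pi^2/\eta^2$. Moreover, $\mathbb E\mu_\theta(\mathcal D)\le M$.

*Proof.* Fix the seed. By (4) and (9), the density of $Z$, with respect to a measure not depending on $\theta$, is
$$p_\theta(Z)=\exp\Bigl(\theta\sum_{(j,t)\in Z}h(t)-\mu_\theta(\mathcal D)\Bigr).$$
The same identities show that, given $Z$ and $\theta$, the other points are Poisson with intensity $\mu_\theta$ restricted to $\mathcal D^c$. With $\bar n=|Z|+\mu_\theta(\mathcal D^c)$, it follows that
$$\mathbb E(\hat n-n)^2=\mathbb E\mu_\theta(\mathcal D^c)+\mathbb E(\hat n-\bar n)^2.$$

Let $S=\partial_\theta\ln(p_\theta\nu)$. Integration by parts in $\theta$ gives
$$\mathbb E[(\hat n-\bar n)S]=\mathbb E\,\partial_\theta\bar n=\mathbb E\int_{\mathcal D^c}h\,d\mu_\theta.$$
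Also,
$$\mathbb ES^2=-\mathbb E\,\partial_\theta^2\ln p_\theta+\int\frac{(\nu')^2}{\nu}=\mathbb E\int_{\mathcal D}h^2d\mu_\theta+C_\eta.$$
Averaging these identities over the seed and applying Cauchy–Schwarz proves (10).

Finally, the score for multiplying the intensity by a constant is $|Z|-\mu_\theta(\mathcal D)$. It has mean zero, and $|Z|\le M$. ∎

**Theorem IV.1.** Let the measurements be noiseless, and let $\epsilon\to0$, $\bar K\to\infty$ and $\bar K/N\to0$ at arbitrary relative rates.

(a) The least $M$ for which a nonadaptive scheme has accuracy $\epsilon$ on $\mathcal X_\infty$ is
$$(1+o(1))\,\frac{\ln(1+2\epsilon^2\bar K)}{2\epsilon^2}.$$

(b) If $\exp(\bar K^6)\le R<\infty$, the least $M$ for accuracy $\epsilon$ on $\mathcal X_R$ is
$$(1+o(1))\,\frac{\bar K}{1+\epsilon^2\bar K},$$
for both adaptive and nonadaptive schemes.

*Proof.* By passing to subsequences, we may assume that either $\epsilon^2\bar K\ge c>0$ or $\epsilon^2\bar K\to0$. In the second case both expressions are $(1+o(1))\bar K$, and $\bar K$ measurements suffice by Theorem IV.2(a) below. The lower bound then follows from the first case, applied with accuracy $\sqrt{c/\bar K}$, by letting $c\to0$.

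Assume therefore that $\epsilon^2\bar K\ge c$. Proposition IV.1 gives the upper bounds. For the lower bounds, fix $\eta\in(0,1/2]$ and put $\tau_0=e^{-2\eta}\bar K$. In (b), take $L=\ln(R/\bar K)$, so that $x(\omega)\in\mathcal X_R$ whenever $|\omega|\le\bar K$. In (a), $L$ will tend to infinity.

*Step 1: estimating the number of points.* Let $\omega$ have $n\le\bar K$ points with independent uniform locations. Let $K_i$ count the distinct locations among the first $i$ points, so that $K=K_n$. Put $\chi(k)=\sum_{i=0}^{k-1}N/(N-i)$, interpolated linearly.

Then $\chi(K_i)-i$ is a martingale whose increments have conditional variance $K_i/(N-K_i)$. Hence $\mathbb E(\chi(K)-n)^2\le n^2/(N-\bar K)$. By (2) and the triangle inequality, $\hat n=\min\{\chi(\hat K),\bar K\}$ has root-mean-square error at most $\epsilon_1n$, where
$$\epsilon_1=\frac{N\epsilon}{N-\bar K}+\frac1{\sqrt{N-\bar K}}=(1+o(1))\epsilon.$$

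Now draw $\omega$ as in Lemma IV.1, with $\tau\le\tau_0$ and $h$ Lipschitz. Given $\theta$, the number $n$ is Poisson with mean $\lambda\le e^\eta\tau\le e^{-\eta}\bar K$. Thus $\mathbb E[n^2;n>\bar K]=o(1)$, and
$$\epsilon_1^2(\lambda^2+\lambda)\le(\epsilon_1^2+\epsilon_1^4)\lambda^2+\tfrac14.$$
By Proposition IV.2, when $\hat n$ is computed from the ideal answers, eventually
$$\mathbb E(\hat n-n)^2\le e^{3\eta}\epsilon^2\tau^2+1+\bar K^2\zeta_{\bar K}\quad\text{for all }\tau\le\tau_0.\tag{11}$$

*Step 2: proof of (b).* Put $M'=M+C_\eta$, and suppose that $M'\le\tau_0$. Take $h=1$ and $\tau=\tau_0$, so that the times are uniform. Since $L\ge\bar K^6/2$,
$$\bar K^2\zeta_{\bar K}=O(\ln\bar K)=o(\epsilon^2\tau_0^2).$$
The ideal answers are determined by the seed and the pivots. Lemma IV.1 for the pivot rule and (11) give
$$e^{4\eta}\epsilon^2\tau_0^2\ge(\tau_0-M')+\frac{(\tau_0-M')^2}{M'}.$$
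Hence $M'\ge\tau_0/(1+e^{4\eta}\epsilon^2\tau_0)$, which also holds if $M'>\tau_0$. Since $M_{\rm fin}\to\infty$ and $\eta$ is arbitrary, (b) follows.

*Step 3: reduction to the rank rule in (a).* Fix the seed, and hence $\Phi$. Only finitely many reduced rows $\tilde a_m$ are possible, and this set does not depend on $L$. So, for almost every $\omega$ and all large $L$, each pivot is the earliest point at which its reduced row is nonzero.

That row has the form $u^\top\Phi$. The vector $u$ is orthogonal to the columns of all earlier points, but not to the column of the pivot. Every pivot is therefore revealed by the rank rule.

It follows that the ideal runs on $\omega$ and on its rank-revealed subset agree with probability tending to one as $L\to\infty$. For the rank rule, the right side of (10) does not depend on $L$. By (11), it is at most $e^{3\eta}\epsilon^2\tau^2+1$.

*Step 4: proof of (a).* Let $q(u)$ be the probability, averaged over $\Phi$, that a uniformly chosen column lies outside the span of a Poisson$(u)$ number of independent uniformly chosen columns. The function $q$ is nonincreasing and Lipschitz. It is the derivative of the expected rank, so
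$$\int_0^\infty q(u)\,du\le M.$$

Put $H=\epsilon^{3/2}$ and define
$$\tilde q(u)=\max\Bigl\{q(u),\frac1{1+Hu}\Bigr\},\qquad v=\frac1{\tilde q}-1,\qquad J=\int_0^\tau v^2\tilde q=\int_0^\tau v(1-\tilde q).$$
Choose $h(t)=v(\tau t)/(H\tau)$, which is Lipschitz with values in $[0,1]$.

The mean number of points before time $t$ is at least $\tau t$. Hence, for uniform $j$, we have $\mathbb P((j,t)\in\mathcal D\mid\theta)\le\tilde q(\tau t)$. The right side of (10) is therefore at least
$$\int_0^\tau(1-\tilde q)+\frac{J^2}{e^\eta J+C_\eta H^2\tau^2}\ \ge\ e^{-\eta}\int_0^\tau v-C_\eta\epsilon^3\tau^2.$$
Here we used $J^2/(aJ+b)\ge J/a-b/a^2$ and $(1+v)(1-\tilde q)=v$. With $\beta=2e^{5\eta}\epsilon^2$, Step 3 gives, eventually,
$$\int_0^\tau(v(u)-\beta u)\,du\le2\quad\text{for all }\tau\le\tau_0.\tag{12}$$

By convexity of $v\mapsto1/(1+v)$,
$$\tilde q(u)\ge\frac1{1+\beta u}-\frac{v(u)-\beta u}{(1+\beta u)^2}.$$
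The weight $(1+\beta u)^{-2}$ is positive and decreases from $1$. Integration by parts and (12) thus give
$$\int_0^{\tau_0}\tilde q\ge\frac{\ln(1+\beta\tau_0)}{\beta}-2\ge e^{-5\eta}M_\infty-2.$$
On the other hand, $\int_0^{\tau_0}\tilde q\le M+H^{-1}\ln(1+H\bar K)$. The last term is $o(M_\infty)$, because $H/\epsilon^2\to\infty$ and $\epsilon^2\bar K\ge c$. Letting $\eta\to0$ proves (a). ∎

For exact SOE we need to delete one point without changing the distribution too much. Let $\mathbb P_k$ be the law of $k$ points with distinct uniformly chosen locations and independent uniform times.

**Lemma IV.2.** Let $N\ge2n$. Suppose that $\alpha\ge0$ satisfies
$$\sum_{z\in\omega}\alpha(\omega\setminus z,z)=1\qquad\mathbb P_n\text{-a.s.},\tag{13}$$
and, with the sum taken over ordered pairs of distinct points of $\omega$,
$$\sum_{z\ne z'}\alpha(\omega\setminus\{z,z'\},z)\,\alpha(\omega\setminus\{z,z'\},z')\le2\qquad\mathbb P_{n+1}\text{-a.s.}\tag{14}$$
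Draw $\omega\sim\mathbb P_n$ and delete $z$ with probability $\alpha(\omega\setminus z,z)$. The result has a density $w$ with respect to $\mathbb P_{n-1}$, and $\mathbb E_{n-1}w^2\le3$.

*Proof.* By symmetry, $w(\omega')=n\,\mathbb E_z\alpha(\omega',z)$, where $z$ is a uniform point at an unoccupied location. Thus $\mathbb Ew^2=n^2\,\mathbb E[\alpha(\omega',z)\alpha(\omega',z')]$, with $z,z'$ conditionally independent.

Their locations coincide with conditional probability $1/(N-n+1)$. Since $\alpha\le1$ and $\mathbb E\alpha=1/n$, this case contributes at most $n/(N-n+1)\le1$. Otherwise the $n+1$ points are exchangeable with law $\mathbb P_{n+1}$. By (14), this case contributes at most $2n^2/(n(n+1))\le2$. ∎

**Theorem IV.2.** Let $N\ge2\bar K\ge4$, and let the measurements be noiseless.

(a) For each $x\in\mathcal X_\infty$, with probability one, $\bar K$ Gaussian measurements determine $K$, and $\bar K+1$ determine $x$.

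(b) Let $K$ be uniform on $\{\bar K-1,\bar K\}$, with uniform support and i.i.d. standard Gaussian nonzero entries. Every nonadaptive scheme with $M<\bar K$ has $\mathbb P(\hat K\ne K)>1/9$.

(c) Every adaptive scheme with $M<\bar K$ has $\mathbb P(\hat K\ne K)>1/5$ for some $x\in\mathcal X_\infty$.

*Proof.* (a) This part is standard; compare [21]. Suppose that $|T|<M$ and that $T$ omits a support index $i$. Given all columns except $\phi_i$, the vector $y$ has a density, so almost surely it is outside the span of $\Phi_T$. Hence the least number of columns representing $y$ is $K$ when $M\ge K$. When $M>K$, the sparsest representation is unique.

(b) Put $n=\bar K$, and pad $\Phi$ to $n-1$ rows. Assume first that all its maximal minors are nonzero. Ignore the times, and write $\Sigma_S=\Phi_S\Phi_S^\top$. For $|S'|=n-1$, use the volume sampling weights [25]
$$\alpha(S',j)=\frac{\det\Sigma_{S'}}{\det\Sigma_{S'\cup j}}.$$
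The Cauchy–Binet formula gives (13). Since $\det(I+aa^\top+bb^\top)\le(1+\|a\|^2)(1+\|b\|^2)$, we also have
$$\alpha(S',j)\,\alpha(S',j')\le\frac{\det\Sigma_{S'}}{\det\Sigma_{S'\cup\{j,j'\}}},$$
and Cauchy–Binet gives (14).

For $|S|=n$, write $\Phi_S^\top\Sigma_S^{-1}\Phi_S=I-vv^\top$, where $v$ is a unit vector. Then $\alpha(S\setminus i,i)=v_i^2$. Put
$$W=\sum_{i\in S}v_i^2\,\frac{f_{\Sigma_{S\setminus i}}(y)}{f_{\Sigma_S}(y)},\qquad s=\sum_iv_i^4.$$
We evaluate the second moment of $W$ by (5). The diagonal terms are at most $|v_i|^3$, and $v_i^2v_j^2\le1/4$ for $i\ne j$. Therefore
$$\mathbb E[W^2\mid S]\le\sqrt s+\frac2{\sqrt3}(1-s)\le1.38.$$

Let $\mathbb Q$ be the law of $y$ after the deletion. Let $\mathcal E$ be any set of observations on which one decides $K=n$. Denote the error probabilities under $K=n$ and $K=n-1$ by $\delta_1$ and $\delta_2$. By Cauchy–Schwarz and Lemma IV.2,
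$$1=\mathbb Q(\mathcal E^c)+\mathbb Q(\mathcal E)=\mathbb E_n[W1_{\mathcal E^c}]+\mathbb E_{n-1}[w1_{\mathcal E}]\le\sqrt{1.38\,\delta_1}+\sqrt{3\delta_2}.$$
Thus $\delta_1+\delta_2\ge1/4.38$. Equivalently, the two laws of $y$ have total variation distance at most $1-1/4.38$.

Total variation is lower semicontinuous under weak convergence, so this bound extends to every $\Phi$. Averaging over the seed gives error probability at least $1/8.76>1/9$.

(c) Again put $n=\bar K$, and fix the seed. Let $r(\omega)\le n-1$ be the number of pivots, and set
$$\alpha(\omega',z)=\frac{1\{z\notin\mathcal D(\mathsf Z(\omega'))\}}{n-r(\omega')}.$$
This deletes a uniformly chosen non-pivot, so (13) holds. A term of (14) is nonzero only if both points are non-pivots of $\omega$. That sum is therefore at most $(n+1-r)(n-r)/(n-r)^2\le2$.

The deletion does not change the ideal run. For the event $\mathcal E$ that the ideal output is $n$, Lemma IV.2 gives $\mathbb P_n(\mathcal E)^2\le3\,\mathbb P_{n-1}(\mathcal E)$. By Jensen's inequality, this survives averaging over the seed.

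If the error probability were always at most $1/5$, Proposition IV.2 with $L\to\infty$ would give $16/25\le3/5$, which is false. ∎

We finally allow noise.

**Theorem IV.3.** There is an absolute constant $K_0$ such that the following holds. Let $N\ge\bar K\ge K_0$, $\bar K^{-1/3}\le\epsilon\le1/20$ and $\bar K^8\le A,R<\infty$. Consider nonadaptive schemes with $|\Phi_{ij}|\le A$ that observe $y=\Phi x+\xi$, where $\xi\sim\mathcal N(0,I)$. Require that
$$\mathbb P(|\hat K-K|\le\epsilon K)\ge2/3$$
for every $x$ with $K\le\bar K$ and nonzero magnitudes in $[1,R]$. Up to absolute constant factors, the least possible $M$ is
$$\frac1{\epsilon^2}\left(1+\frac{\ln\bar K\,\ln R}{\ln(AR)}\right).\tag{15}$$

*Proof.* Weak entries can be counted only if they remain visible against strong ones. At each scale of sparsity, this visibility forces the log-determinant of the measurement covariance to grow, and its total growth is $O(M\ln(AR))$. Appendix C gives the details and a matching scheme. ∎

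**Discussion.**

1. *Exact order.* An algorithm that returns the exact order, as MCHTP aims to, saves at most one measurement over recovery, whatever matrix it uses. This comparison ignores computation.
2. *Dynamic range.* When $\epsilon^2\bar K\to\infty$, the ratio $M_\infty/M_{\rm fin}$ is asymptotic to $\frac12\ln(\epsilon^2\bar K)$. This is the nonadaptive cost of having no bound on the dynamic range. By (15), a logarithmic factor is already necessary under noise when $A$ and $R$ are fixed powers of $\bar K$, each at least $\bar K^8$.
3. *Precision.* The gains in CP, and the hard signals in Theorems IV.1 and IV.2(c), span a very large range. CP shows that the constant is attainable in exact arithmetic, and we do not claim that it is numerically stable. Theorems IV.2(b) and IV.3 apply at moderate dynamic range.

## V. Conclusion

In the stated regimes, we have determined the exact threshold for noiseless SOE, the leading constants for its approximate version, and the order of the optimum under noise. The lower bounds hold for every distribution of sensing matrices. We have not determined the leading constant for small fixed dynamic range, or the adaptive optimum for approximate SOE with unrestricted amplitudes. Asymptotically, the latter lies between $M_{\rm fin}$ and $M_\infty$.

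## Appendix A: Proof of Proposition IV.1

*Order of selection.* Any $m_b+1$ of the vectors $g_{b,j}$ are linearly independent. Let $\sigma\in(0,1]$ be the least distance, over all blocks, from one of them to the span of at most $m_b$ others. Put $\Gamma=8/\sigma$ and $z_j=d_jx_j$. Call $z$ *separated* if any two of its nonzero magnitudes differ by a factor of at least $\Gamma$.

Suppose that $z$ is separated, and that each $\Lambda_b$ consists of the largest nonzero entries of its block. Let $i$ be the largest unselected nonzero entry of an open block. The smaller entries of that block contribute a vector of norm at most $|z_i|/(\Gamma-1)\le\sigma|z_i|/7$. Hence the residual norm lies in $[6\sigma|z_i|/7,\,8|z_i|/7]$. A block with no such entry has zero residual.

If $i$ is the largest unselected entry over all open blocks, every other open block has residual norm at most $\sigma|z_i|/7$. So CP chooses the block of $i$. Adding $i$ leaves a residual of norm at most $\sigma|z_i|/7$, while adding any other index leaves at least $6\sigma|z_i|/7$. By induction, CP scans the nonzero entries in decreasing order and selects those whose block is open.

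*Parameters for (a).* Put
$$\gamma=1+\eta,\qquad\beta=2\epsilon^2/\gamma,\qquad s=8\ln(1/\epsilon)/\ln\gamma.$$
Let $B$ be the least integer with $\gamma^B\ge1+\beta\bar K$. Put $k_b=(\gamma^b-1)/\beta$ for $0\le b<B$, and $k_B=\bar K$. Define
$$p_b=\eta\gamma^{-b}\ \ (b<B),\qquad p_B=\gamma^{1-B},\qquad m_b=\lceil\gamma p_bk_b+s\rceil.$$
Then $\sum_{b'\ge b}p_{b'}=\gamma^{1-b}$, which is at most $\gamma/(1+\beta u)$ for $u\in[k_{b-1},k_b)$. Therefore
$$M\le\gamma\int_0^{\bar K}\sum_{b:\,k_b>u}p_b\,du+B(s+2)\le\gamma^3M_\infty+B(s+2).$$
The last term is $o(M_\infty)$ as $\epsilon\to0$, uniformly for $\epsilon^2\bar K\ge c$. This gives the claimed bound on $M$.

Let the $\ln d_j$ be independent and uniform on $[0,\bar K^2\epsilon^{-4}\ln\Gamma]$. By a union bound over pairs, $z$ fails to be separated with probability at most $\epsilon^4K^2/\bar K^2$. This event contributes at most $\epsilon^4K^2$ to the mean square error.

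*Error in (a).* Condition on gains for which $z$ is separated. The labels, read in the scanning order, are i.i.d. Regard a block as closed once it has received $m_b$ entries, and let $Q_k$ be the open probability after $k$ entries. Let $\kappa$ be the smaller of $K$ and the time at which block $B$ closes.

Before truncation, the estimate minus the number of scanned entries is a martingale up to time $\kappa$. Thus
$$\mathbb E(\hat K-\kappa)^2=\sum_{k=0}^{K-1}\mathbb E[Q_k^{-1}-1;\,k<\kappa].\tag{16}$$

Let $k\le k_b$, and let $\mathcal J\subseteq\{b,\dots,B\}$ have total probability $p$. If all blocks in $\mathcal J$ are closed at time $k$, a binomial$(k,p)$ count $Y$ is at least $\gamma kp+s|\mathcal J|$. Markov's inequality for $\gamma^Y$, together with $\gamma\ln\gamma\ge\eta$, bounds the probability of this by
$$e^{\eta kp}\,\gamma^{-\gamma kp-s|\mathcal J|}\le\epsilon^{8|\mathcal J|}.\tag{17}$$
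In particular, $\mathbb P(\kappa<K)\le\epsilon^8$.

Fix $k\in[k_{b-1},k_b)$. Let $X$ be $\gamma^{b-1}$ times the total probability of the closed blocks among $b,\dots,B$. Then $0\le X\le1$ and $\mathbb EX^2\le\epsilon^8$.

On $\{k<\kappa\}$, let $b+l$ be the first open block with index at least $b$. Then $1-X\ge\eta\gamma^{-l-1}$. By (17), each value $l$ has probability at most $\epsilon^{8l}$, so $\mathbb E[(1-X)^{-2};k<\kappa]=O_\eta(1)$. Moreover, $Q_k^{-1}\le(1+\beta k)/(1-X)$, and hence
$$Q_k^{-1}-1\le\beta k+(1+\beta k)\frac X{1-X}.$$
By Cauchy–Schwarz, (16) is at most $(\epsilon^2/\gamma+O_\eta(\epsilon^4))K^2$.

Including early stopping and failure of separation, the root-mean-square error is at most $(\epsilon/\sqrt\gamma+O_\eta(\epsilon^2))K$. This is at most $\epsilon K$ for small $\epsilon$. Truncation at $\bar K$ does not increase the error.

*Proof of (b).* Use one block of capacity $m=\lceil M_{\rm fin}\rceil+2$. Draw independent uniform $U_j\in[0,1]$, and put $d_j=(\Gamma R)^{-\operatorname{rank}(U_j)}$. For $x\in\mathcal X_R$, the vector $z$ is separated, and CP scans the support in increasing order of $U_j$.

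If CP selects fewer than $m$ indices, their number is $K$. Otherwise output $(m-1)/U$, where $U$ is the value attached to the last selected index [19]. Since $U\sim\mathrm{Beta}(m,K-m+1)$, this estimate is unbiased, with relative variance
$$\frac{K-m+1}{K(m-2)}\le\frac1{m-2}-\frac1{\bar K}\le\epsilon^2.$$
The number of rows is $m+1\le M_{\rm fin}+4$. ∎

## Appendix B: Proof of Proposition IV.2

Let $\mathcal G$ be the event that all times lie in $[1/L,1-1/L]$ and that, in every step of the ideal run with a pivot, the pivot term is at least $L$ times every other term in modulus.

Fix a step $m$ and two points $i\ne i'$. If the term of point $i$ is nonzero at step $m$, then $i$ was not an earlier pivot. So $\tilde a_m$ equals the reduced row in the run with $i$ deleted, which does not depend on $t_i$. For the two terms to be nonzero and within a factor $L$, the time $t_i$ must lie in an interval of length $2\ln L/L$ determined by the other points. Hence
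$$\mathbb P(\mathcal G^c)\le C_\psi\,\frac{Mn^2\ln L+2n}{L}.\tag{18}$$

For $0\le m\le M$, define a hybrid answer vector $Y^{(m)}(\omega)$. Its first $m$ steps are ideal. In later steps, rows are reduced only against the pivots of those $m$ steps, and the sum of all terms is used in place of the largest. Thus $Y^{(0)}$ is the true measurement vector and $Y^{(M)}$ is the ideal one.

Fix $m\ge1$ and $\omega\in\mathcal G$. If step $m$ has no pivot, put $T\omega=\omega$. Otherwise, the sum of its terms is $(1+\rho)\tilde y_m$, with $|\rho|\le n/L\le1/4$. Obtain $T\omega$ by changing the pivot's time from $t$ to
$$t'=t-\frac{\ln(1+\rho)}L.$$
Then $|t'-t|\le2n/L^2<1/L$, so $t'\in[0,1]$. The terms of the moved point change by a factor in $[3/4,5/4]$. Consequently, the pivots of the first $m$ steps and the answers of the first $m-1$ steps are preserved.

The new pivot term at step $m$ equals the old sum. Consider a later row, reduced against the pivots of the first $m-1$ steps to a row $a$. Its further reduction $a-c\tilde a_m$ vanishes at the moved point, so
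$$\langle a-c\tilde a_m,x(T\omega)\rangle+c\langle\tilde a_m,x(\omega)\rangle=\langle a,x(\omega)\rangle.$$
By induction over the later steps, $Y^{(m)}(T\omega)=Y^{(m-1)}(\omega)$.

Partition $\mathcal G$ according to which point, if any, is the pivot of step $m$. The images of these parts under $T$ are disjoint. Within one part, with all other times fixed, the map has the form $e^{-Lt'}=e^{-Lt}+\text{constant}$. It is injective, with $dt/dt'=1+\rho$. Changing variables gives, for every measurable set $\mathcal E$,
$$\mathbb P(Y^{(m-1)}\in\mathcal E)\le\mathbb P(\mathcal G^c)+\Bigl(1+\frac nL\Bigr)e^{2C_\psi n/L^2}\,\mathbb P(Y^{(m)}\in\mathcal E).$$
If $C_\psi n\ge L$, the bound (8) is trivial. Otherwise, summing over $m$ and using (18) proves it. ∎

## Appendix C: Proof of Theorem IV.3

Throughout, $o(1)$ refers to $\bar K\to\infty$ and is uniform in the other parameters.

*The signal distribution.* Put $s=\bar K^2$. Let $\lambda\in[\bar K^{3/4},\bar K/4]$ and $\theta\in[1,1+20\epsilon]$. Place a Poisson$(\lambda)$ number of *strong* points and a Poisson$(\theta\lambda)$ number of *weak* points at independent uniform locations. Give them independent centered Gaussian values, of variances $Rs^2$ and $s^2$ respectively. Let $x_j$ be the sum of the values at location $j$.

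With probability $1-o(1)$, this signal is admissible. The mean number of points is at most $3\bar K/4$. Each nonzero entry has magnitude below $1$ with probability at most $1/s$. Also, $\mathbb E\|x\|_1\le\bar K^3\sqrt R\le R/\bar K$.

The sparsity $K$ is binomial, with mean $N(1-e^{-(1+\theta)\lambda/N})\le3\lambda$ and standard deviation $o(\epsilon\lambda)$. Its means at the two endpoints for $\theta$ differ by at least $20e^{-3/4}\epsilon\lambda>9\epsilon\lambda$. At each endpoint, a valid scheme has $|\hat K-\mathbb EK|\le4\epsilon\lambda$ with probability at least $2/3-o(1)$. The two joint laws of the seed and $y$ therefore have total variation distance at least $1/4$.

*Visibility of weak points.* Condition on the seed and the strong locations. Put
$$\Sigma_0=I+Rs^2\sum_{i\ \rm strong}\phi_{j_i}\phi_{j_i}^\top,\qquad u_j=s^2\phi_j^\top\Sigma_0^{-1}\phi_j,\qquad\bar u=\frac1N\sum_j\min\{1,u_j\}.$$
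Given also the weak locations, $y$ has density $f_\Sigma$, where $\Sigma=\Sigma_0+\sum_{i\ \rm weak}b_ib_i^\top$ and $b_i=s\phi_{j_i}$. Let $F_\theta=\mathbb Ef_\Sigma$, averaged over the weak points.

Call a weak point *light* if $u_{j_i}\le1$, and let $n_1$ count the other weak points. Differentiating the Poisson weights and applying (4) to the light points gives
$$\theta\,\partial_\theta F_\theta=\mathbb E[(n_1-\mathbb En_1)f_\Sigma]+\mathbb E\sum_{i\ \rm light}\bigl(f_\Sigma-f_{\Sigma-b_ib_i^\top}\bigr).\tag{19}$$
The first term has $L^1$ norm at most $\sqrt{\mathbb En_1}$.

For the second term, let $P_{ii'}=b_i^\top\Sigma^{-1}b_{i'}$ for light $i,i'$. Then $0\preceq P\preceq I$ and $P_{ii}\le u_{j_i}/(1+u_{j_i})\le1/2$. We have $(1-z)^{-1/2}-1\le z$ on $[0,1/4]$, so (5) gives
$$\int\frac1{f_\Sigma}\Bigl(\sum_{i\ \rm light}(f_\Sigma-f_{\Sigma-b_ib_i^\top})\Bigr)^2\le\operatorname{tr}P^2\le\operatorname{tr}P\le\sum_{i\ \rm light}u_{j_i}.$$
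Since $\mathbb En_1+\mathbb E\sum_{i\ \rm light}u_{j_i}=\theta\lambda\bar u$, Cauchy–Schwarz yields $\|\partial_\theta F_\theta\|_1\le\sqrt{2\lambda\bar u}$.

Integrate over $\theta$ and average over the conditioning. This gives $1/4\le10\epsilon\sqrt{2\lambda\,\mathbb E\bar u}$, that is,
$$\lambda\,\mathbb E\bar u\ge\frac1{3200\,\epsilon^2}.\tag{20}$$

*The lower bound.* By (4) and the Sherman–Morrison formula,
$$M\ge\mathbb E\operatorname{tr}(I-\Sigma_0^{-1})=\frac\lambda N\sum_j\mathbb E\frac{Ru_j}{1+Ru_j}\ge\frac{\lambda\,\mathbb E\bar u}2.$$
Together with (20), this gives the first term of (15).

Next, let $\Psi(\lambda)=\mathbb E\ln\det\Sigma_0\ge0$. Differentiating the Poisson weights and using concavity of the logarithm,
$$\Psi'(\lambda)=\frac1N\sum_j\mathbb E\ln(1+Ru_j)\ge(\ln R)\,\mathbb E\bar u.$$
Hadamard's and Jensen's inequalities give $\Psi(\bar K/4)\le M\ln(1+\bar K^5RA^2)\le2M\ln(AR)$. Integrating over $\lambda$ and using (20),
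$$2M\ln(AR)\ge\frac{\ln R}{3200\,\epsilon^2}\,\ln\frac{\bar K^{1/4}}4.$$
This gives the second term of (15).

*The upper bound.* We implement $m=\lceil C\epsilon^{-2}\rceil$ independent registers of the type used in [20], with $C$ a large absolute constant. Put $J=\lceil\log_2(4\bar K)\rceil$. In each register, give every index an independent level $\ell_j\in\{0,\dots,J\}$ with $\mathbb P(\ell_j\ge l)=2^{-l}$ for $0\le l\le J$.

Split the levels into consecutive groups of size
$$G=1+\Bigl\lfloor\frac{\ln A}{4\ln R}\Bigr\rfloor\ge\frac{\ln(AR)}{5\ln R},$$
the last group possibly being smaller. Use one row per group. If $\ell_j$ has position $k\in\{0,\dots,G-1\}$ in the group, the entry at $j$ is independent and uniform on $[-\bar K^3R^{2k},\bar K^3R^{2k}]$. Otherwise it is zero. All entries are at most $\bar K^3\sqrt A\le A$ in magnitude. The number of rows is $m\lceil(J+1)/G\rceil$, which is at most a constant times (15).

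Except with probability $o(1)$, all noise values are smaller than $\bar K^2$ in magnitude. A row that meets no support index then has $|y_i|<\bar K^2$. If the highest position occupied by the support is $k$, then
$$\bar K^2R^{2k}\le|y_i|<\bar K^2R^{2k+2},$$
where the upper bound is deterministic. The lower bound fails with probability at most $1/\bar K$, as one sees by conditioning on everything except one support coefficient at that position.

There are $O(\bar K^{2/3}\ln\bar K)$ rows. So, with probability $1-o(1)$, we detect whether $K=0$ and otherwise read the highest occupied level of every register.

For $K\ge1$ and $1\le l\le J$, that level is below $l$ with probability $\Pi_K(l)=(1-2^{-l})^K$. By the Dvoretzky–Kiefer–Wolfowitz inequality [26], the empirical version $\hat\Pi$ satisfies $\mathbb P(\|\hat\Pi-\Pi_K\|_\infty>a)\le2e^{-2ma^2}$. Take $a=\epsilon/100$, and choose $C$ so that this bound is at most $1/10$.

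Let $\hat K\in[\bar K]$ minimize $\|\hat\Pi-\Pi_{\hat K}\|_\infty$. With probability at least $9/10-o(1)$, we have $\|\Pi_{\hat K}-\Pi_K\|_\infty\le\epsilon/50$. Choose $l$ with $2K\le2^l<4K$, so that $\Pi_K(l)\in[1/2,e^{-1/4}]$. Then
$$\Bigl|\frac{\hat K}K-1\Bigr|=\frac{|\ln\Pi_{\hat K}(l)-\ln\Pi_K(l)|}{|\ln\Pi_K(l)|}\le\epsilon.\qquad∎$$
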